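# LAGRANGE MULTIPLIERS OR TREES: AN ALTERNATIVE FOR SET-VALUED OPTIMIZATION IN ARBITRARY BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider weak minima, with respect to a cone with nonempty interior, of closed-graph set-valued maps between arbitrary Banach spaces. We prove that either the Fréchet multiplier rule holds in its $\varepsilon$-coderivative form, with Durea's estimates of the multipliers' norms, or both the graph and the range of the map contain a metric configuration which we call a fat tree. This is the exact metric obstruction: the rule holds for all maps whose graphs embed bi-Lipschitzly into a given complete metric space if and only if that space contains no fat tree. The same condition characterizes the complete metric spaces all of whose closed subsets satisfy a local minimax principle.

**Key words:** *Lagrange multipliers, set-valued maps, slope, minimax, metric trees*

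**Mathematics Subject Classification:** *49J53, 46B85, 90C29*

---

## 1 Introduction

This paper asks what can replace the Asplund property in the Fréchet multiplier rule of set-valued optimization. Our starting point is [5, Theorem 3.2] (the notation is explained in Section 2). Let $X,Y$ be Asplund spaces, let $Y$ be ordered by a cone $K$, and let $e\in\operatorname{int}K$. If $(\bar x,\bar y)$ is a local weak minimum point of a closed-graph map $F:X\rightrightarrows Y$, then for every $\varepsilon>0$ there are $(x,y)\in\operatorname{Gr}F\cap B((\bar x,\bar y),\varepsilon)$ and $y^*\in K^*$ such that

$$0\in D^*_\varepsilon F(x,y)(y^*),\qquad y^*(e)=1,\qquad \|e\|^{-1}\le\|y^*\|\le d(e,\operatorname{bd}K)^{-1}.\tag{1}$$

In [5] the inclusion is written with the Fréchet coderivative and two balls of radius $\varepsilon$. In Asplund spaces the two formulations are equivalent, by the fuzzy sum rule.

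The two assumptions on $Y$ are seldom met together in function spaces. A Banach lattice whose positive cone has an interior point is isomorphic to some $C(T)$, and this space is Asplund only if $T$ is scattered. Thus $C[0,1]$, $L^\infty[0,1]$ and $\ell^\infty$ are all excluded. The Asplund property cannot simply be omitted, since fuzzy Fréchet calculus characterizes it [8]. Mordukhovich and Nghia [13] allow an arbitrary image space for Lipschitz maps on an Asplund space, with an error in their fuzzy estimate which is small in the weak-star topology. Pérez-Aros [15] obtains norm-small errors for suprema of functions under an additional robustness condition on the minimum.

Here we impose no condition on the Banach spaces, and no continuity or convexity on $F$. We prove that, if (1) fails, then the graph and the range of $F$ contain a *fat tree* arbitrarily near the minimum point (Theorem 3.1). Roughly speaking, this is a tree which branches at every scale, and whose branches move apart during a fixed positive part of their length. Conversely, every fat tree supports a problem with values in $C[0,1]$ for which (1) fails. We thereby determine all complete metric spaces $M$ for which the hypothesis "$\operatorname{Gr}F$ embeds bi-Lipschitzly into $M$" can replace the Asplund hypothesis (Theorem 3.2). We also treat constraints and Pareto minima, and we obtain multipliers for minimax problems on Wasserstein spaces and on spaces of nonnegative curvature.

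The result is a metric counterpart of Stegall's construction of trees in non-Asplund spaces [17]. Metric trees were used to characterize classes of Banach spaces by Bourgain [4], by Baudier, Kalton and Lancien [3], and by Motakis and Schlumprecht [14]. As in [14], our definition places a distance between two metrics on a tree. In our setting there is no linear structure from which to build the tree, and Lemma 2.3 takes its place. Our condition complements the Asplund hypothesis and does not contain it, since every separable metric space embeds bi-Lipschitzly into $c_0$ [1].

## 2 Main Tools

Throughout, $X,Y,Z$ are real Banach spaces, and their products carry the sum norm. Open and closed balls are denoted by $B(x,r)$ and $D(x,r)$. The cones $K\subset Y$ and $Q\subset Z$ are closed, convex and pointed, with positive dual cones $K^*$ and $Q^*$. We assume $K\ne\{0\}$ and, except in Corollary 3.1, $\operatorname{int}K\neq\emptyset$. For $e\in\operatorname{int}K$ we put $L_e:=d(e,\operatorname{bd}K)^{-1}$.

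For a subset $A$ of a Banach space, $p\in A$ and $\varepsilon\geq0$, the $\varepsilon$-normals and the $\varepsilon$-coderivative (see [12]) are

$$N_\varepsilon(A,p):=\Big\{p^*\ \Big|\ \limsup_{A\ni q\to p}\frac{p^*(q-p)}{\|q-p\|}\le\varepsilon\Big\},$$

$$D^*_\varepsilon F(x,y)(y^*):=\{x^*\mid (x^*,-y^*)\in N_\varepsilon(\operatorname{Gr}F,(x,y))\}.$$

For a convex function $\psi$, the symbol $\partial_\varepsilon\psi$ denotes the $\varepsilon$-subdifferential of convex analysis. The slope of a real function $h$ on a metric space is

$$|\nabla h|(x):=\limsup_{u\to x}\frac{(h(x)-h(u))^+}{d(x,u)},$$

with the value $0$ at isolated points. Thus $-p^*\in N_\varepsilon(A,p)$ exactly when the restriction of $p^*$ to $A$ has slope at most $\varepsilon$ at $p$.

We use Ekeland's principle [6] in the following form. Let $h$ be continuous and bounded below on a complete metric space. For every point $x$ and every $\gamma>0$, there is $u$ with $h(u)+\gamma d(u,x)\le h(x)$ which is the unique minimum point of $h+\gamma d(\cdot,u)$.

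We also need the scalarizing functional of [9].

**Lemma 2.1** ([5, Lemma 2.1]) *For $e\in\operatorname{int}K$, the functional $s_e(y):=\inf\{\lambda\mid\lambda e\in y+K\}$ is sublinear and $L_e$-Lipschitz, and*
$$\partial s_e(0)=\{y^*\in K^*\mid y^*(e)=1\}.$$
*Every element of this set satisfies $\|e\|^{-1}\le\|y^*\|\le L_e$. Moreover, $s_e(y)\ge0$ if $y\notin-\operatorname{int}K$.*

Let $\mathbb T$ be the set of finite increasing sequences $s=(a_1<\dots<a_n)$ of rational numbers in $(0,1]$, including the empty sequence $\emptyset$. The *height* of $s$ is $|s|:=a_n$, with $|\emptyset|:=0$. We write $s\preceq t$ if $s$ is an initial segment of $t$. The parent of $t\ne\emptyset$ is denoted by $t^-$, and the longest common initial segment of $s,s'$ by $s\wedge s'$. Given weights $w_t\ge0$ for $t\neq\emptyset$, put

$$w(a,s]:=\sum_{a\prec t\preceq s}w_t,\qquad d_w(s,s'):=w(s\wedge s',s]+w(s\wedge s',s'].$$

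**Definition 2.1** *A family $(x_s)_{s\in\mathbb T}$ in a metric space is a fat tree if there are weights $w_t\ge0$ and a constant $C\ge1$ such that:*

*(T1) $d(x_t,x_{t^-})\le C(|t|-|t^-|)$ for all $t\ne\emptyset$;*

*(T2) $\big||s|-|s'|\big|+d_w(s,s')\le C\,d(x_s,x_{s'})$ for all $s,s'$;*

*(T3) $w(\emptyset,s]\ge1$ whenever $|s|=1$.*

*A metric space is tree-free at a point if some neighborhood of that point contains no fat tree.*

This notion is invariant under bi-Lipschitz maps. For $w_t=|t|-|t^-|$, a fat tree is just a bi-Lipschitz copy of $\mathbb T$ with its path metric. Example 3.1 shows why other weights must be allowed. From (T1)–(T3), appending the term $1$ to $s$ if necessary, we get

$$w_t\le C^2(|t|-|t^-|),\qquad w(\emptyset,s]\ge1-C^2(1-|s|).\tag{2}$$

We call a nonempty family of real functions on a metric space *admissible* if it is convex, compact for pointwise convergence, and has a common Lipschitz constant.

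The first step is to find a common descent for finitely many functions.

**Lemma 2.2** *Let $h_1,\dots,h_n$ be Lipschitz functions on a complete metric space, and let $c>0$. Suppose that all their convex combinations have slope greater than $2c$ on an open set $U$. Then arbitrarily near every $x\in U$ there is $u\ne x$ such that $h_i(u)\le h_i(x)-c\,d(x,u)$ for all $i$.*

*Proof.* Otherwise $\max_i(h_i-h_i(x))+c\,d(\cdot,x)\ge0$ on some ball $D(x,r)\subset U$. For $\alpha>0$ put
$$\sigma:=\alpha\log\sum_i\exp\big((h_i-h_i(x))/\alpha\big).$$
The function $\sigma+c\,d(\cdot,x)$ is nonnegative on this ball and equals $\alpha\log n$ at $x$. If $\alpha\log n<cr$, Ekeland's principle with $\gamma=c$ gives $u\in B(x,r)$ with $|\nabla\sigma|(u)\le2c$. By Taylor's formula, some convex combination $h$ of the $h_i$ satisfies
$$\sigma(v)-\sigma(u)=h(v)-h(u)+O(d(u,v)^2).$$
Hence $|\nabla h|(u)\le2c$, a contradiction. □

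In building the tree, each edge will have to be a descent for functions attached to nodes which have not yet been chosen. The next lemma allows us to forecast these functions, in a way that does not depend on how the remaining height will be divided into steps. Its minimality argument is in the spirit of Ellis's construction of idempotents [7].

**Lemma 2.3** *Let $M_0$ be a set, $\tau:M_0\to[0,1]$ a function, and $\mathcal R$ a nonempty family of reflexive transitive relations on $M_0$, directed downward by inclusion. Suppose that for all $\rho\in\mathcal R$, $x\in M_0$ and $\theta\in[\tau(x),1]$ there is $x'$ with $x\,\rho\,x'$ and $\tau(x')=\theta$. Let $\lambda$ be any map from $M_0$ into a compact Hausdorff space $\Sigma$.*

*Then there are nonempty sets $\Gamma(x)\subset\Sigma^{[0,1]}$, $x\in M_0$, such that every $\zeta\in\Gamma(x)$ has the following properties:*

*(i) $\zeta(\tau(x))=\lambda(x)$;*

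*(ii) for every $\rho\in\mathcal R$, every $\theta\in[\tau(x),1]$ and every neighborhood $W$ of $\zeta$ in the product topology, there is $x'$ with $x\,\rho\,x'$, $\tau(x')=\theta$ and $\Gamma(x')\cap W\ne\emptyset$.*

*Proof.* A *field at level $a$* is a map $A$ assigning to every $x\in\tau^{-1}(a)$ a nonempty closed set
$$A(x)\subset\{\zeta\in\Sigma^{[0,1]}\mid\zeta(a)=\lambda(x)\},$$
membership in which depends only on $\zeta|_{[a,1]}$. Inclusions and intersections of fields, and of maps with values in fields, are understood pointwise. By compactness, the intersection of a downward directed family of fields at level $a$ is a field.

For $a<b$, a field $A$ at level $b$ and $x\in\tau^{-1}(a)$, put

$$(\mathsf B_{ab}A)(x):=\{\zeta\mid\zeta(a)=\lambda(x)\}\cap\bigcap_{\rho\in\mathcal R}\operatorname{cl}\bigcup\{A(x')\mid x\,\rho\,x',\ \tau(x')=b\}.$$

The intersection over $\rho$ is nonempty by compactness, and membership in it depends only on $\zeta|_{[b,1]}$. Hence $\mathsf B_{ab}A$ is a field at level $a$. The maps $\mathsf B_{ab}$ preserve inclusion, and transitivity gives $\mathsf B_{ab}\mathsf B_{bc}\subset\mathsf B_{ac}$ for $a<b<c$.

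Call $(\mathsf S_{ab})_{0\le a<b\le1}$ a *system* if each $\mathsf S_{ab}$ is an inclusion-preserving map from fields at level $b$ to fields at level $a$, and

$$\mathsf S_{ab}\subset\mathsf B_{ab},\qquad \mathsf S_{ab}\mathsf S_{bc}\subset\mathsf S_{ac}.$$

The family $\mathsf B$ is a system, and so is the intersection of a chain of systems. By Zorn's lemma there is a minimal system $\mathsf S$.

For a partition $\pi=\{a=a_0<\dots<a_n=b\}$, let $\mathsf S_\pi:=\mathsf S_{a_0a_1}\cdots\mathsf S_{a_{n-1}a_n}$. Refining $\pi$ makes $\mathsf S_\pi$ smaller. Therefore $\mathsf S'_{ab}:=\bigcap_\pi\mathsf S_\pi$ maps fields to fields, preserves inclusion and is contained in $\mathsf S_{ab}$. Moreover, $\mathsf S'_{ab}\mathsf S'_{bc}\subset\mathsf S_\pi$ for every partition $\pi$ of $[a,c]$ containing $b$. These partitions are cofinal, so $\mathsf S'$ is a system. Minimality gives $\mathsf S'=\mathsf S$, and consequently

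$$\mathsf S_{ac}=\mathsf S_{ab}\mathsf S_{bc}\qquad(a<b<c).$$

Let $A_1(x):=\{\zeta\mid\zeta(1)=\lambda(x)\}$ for $\tau(x)=1$, and $A_a:=\mathsf S_{a1}A_1$ for $a<1$. Then $A_a=\mathsf S_{ab}A_b\subset\mathsf B_{ab}A_b$ whenever $a<b$. The sets $\Gamma(x):=A_{\tau(x)}(x)$ satisfy (i) and (ii), where for $\theta=\tau(x)$ we take $x'=x$. □

We can now prove the result on which the paper rests.

**Theorem 2.1** *Let $\mathcal H$ be an admissible family on a complete metric space $(M,d)$, and let $\bar x$ be a local minimum point of $\varphi:=\max_{h\in\mathcal H}h$. Suppose that the slopes of all $h\in\mathcal H$ have a common positive lower bound on a neighborhood of $\bar x$. Then every neighborhood of $\bar x$ contains a fat tree.*

*If the functions of $\mathcal H$ have a common Lipschitz constant for a pseudometric $\delta\le d$, the tree can be chosen so that (T2) holds with $\delta$ in place of $d$.*

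*Proof.* We prove the second assertion, which includes the first. Let $L>0$ be a common Lipschitz constant for $\delta$. We may assume $\varphi(\bar x)=0$. Choose $c>0$ and an arbitrarily small $R>0$ such that, on $B(\bar x,2R)$, we have $\varphi\ge0$ and $|\nabla h|>2c$ for all $h\in\mathcal H$.

*Step 1: descent to a prescribed height.* Fix $h_0\in\mathcal H$ and put

$$\tau:=\frac{h_0(\bar x)-h_0}{cR},\qquad \kappa:=\frac{c^2R}{2L},\qquad \mathcal H_1:=\{\tau+h/\kappa\mid h\in\mathcal H\},$$

$$\Phi:=\max_{k\in\mathcal H_1}k=\tau+\varphi/\kappa,\qquad M_0:=\{x\mid d(x,\bar x)\le R\tau(x)\le R\}.$$

The set $M_0$ is closed, contains $\bar x$ and lies in $D(\bar x,R)$. We have $\Phi(\bar x)=0$ and $\Phi\ge\tau$ on $M_0$. Let $\Lambda>0$ be a common Lipschitz constant, for $\delta$, of $\tau$, $\Phi$ and all $k\in\mathcal H_1$.

For a finite set $E\subset\mathcal H_1$ and $x,x'\in M_0$, write $x\le_Ex'$ if

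$$d(x,x')\le R(\tau(x')-\tau(x))\quad\text{and}\quad k(x')+\tau(x')\le k(x)+\tau(x)\ \text{ for all }k\in E.$$

These relations are closed, reflexive, transitive and directed downward. We check the remaining hypothesis of Lemma 2.3.

Given $x$, $E$ and $\theta\in[\tau(x),1]$, apply Ekeland's principle with $\gamma=1$ to $-R\tau$ on the set
$$\{u\in M_0\mid x\le_Eu,\ \tau(u)\le\theta\}.$$
We obtain a point $x'$ of this set which is maximal in it for $\le_E$. Suppose $\tau(x')<\theta$. Apply Lemma 2.2 at $x'$ to $h_0$ and to the functions $h$ with $\tau+h/\kappa\in E$, choosing $u\ne x'$ so near $x'$ that $\tau(u)\le\theta$. With $\Delta:=\tau(u)-\tau(x')$ we have
$$c\,d(x',u)\le h_0(x')-h_0(u)=cR\Delta\le L\,d(x',u).$$
Hence $d(x',u)\le R\Delta$, and each of the functions $h$ satisfies $h(u)-h(x')\le-c\,d(x',u)\le-2\kappa\Delta$. Thus $u\in M_0$ and $x'\le_Eu$, contrary to maximality. So $\tau(x')=\theta$.

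*Step 2: forecasts.* For $x\in M_0$ choose $k_x\in\mathcal H_1$ with $k_x(x)=\Phi(x)$. Apply Lemma 2.3 with
$$\Sigma:=\mathcal H_1\times[0,\Lambda R],\qquad\lambda(x):=(k_x,\Phi(x)).$$
We write the elements of $\Gamma(x)$ as pairs $(\mathbf k,g)$, where $\mathbf k:[0,1]\to\mathcal H_1$ and $g:[0,1]\to\mathbb R$.

Every such $g$ is $\Lambda R$-Lipschitz on $[\tau(x),1]$. Indeed, let $\tau(x)\le a<b\le1$. Two applications of (ii), together with (i), give points $x'\le_\emptyset x''$ with $\tau(x')=a$ and $\tau(x'')=b$, for which $\Phi(x')$ and $\Phi(x'')$ are arbitrarily close to $g(a)$ and $g(b)$. These points satisfy $|\Phi(x')-\Phi(x'')|\le\Lambda R(b-a)$.

It follows, by using a finite net in $[\theta,1]$, that in (ii) we may also require the second component of the new forecast to be as close to $g$ as we wish, uniformly on $[\theta,1]$.

*Step 3: construction.* Enumerate $\mathbb T$ as $s_0=\emptyset,s_1,s_2,\dots$, with parents before children, and put $\eta_{s_n}:=2^{-n-3}$. Then $2\eta_t\le\eta_{t^-}$ and $\sum_{t\neq\emptyset}\eta_t=1/8$.

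We choose successively points $x_s\in M_0$ with $\tau(x_s)=|s|$, forecasts $(\mathbf k_s,g_s)\in\Gamma(x_s)$, and finite sets $J_s\subset\mathbb Q\cap(0,1]$. We start with $x_\emptyset=\bar x$, any forecast in $\Gamma(\bar x)$, and $J_\emptyset=\{1\}$. Write
$$m_s(\theta):=\min_{[\theta,1]}g_s\quad(\theta\ge|s|),\qquad \mu_s:=m_s(|s|).$$
For a node $t$ with parent $p$, put

$$w_t:=\big(m_p(|t|)-\mu_p-3\eta_t\big)^+,$$

$$O_t:=\Big\{k\in\mathcal H_1\ \Big|\ k(x_t)<k(x_p),\ \ k(x_t)<\min_{[|p|,|t|]}g_p+\eta_t\Big\}.$$

The set $O_t$ is open in $\mathcal H_1$, and $w_t$ is known before $x_t$ is chosen. We require the following.

(a) $d(x_t,x_p)\le R(|t|-|p|)$, and $|g_t-g_p|\le\eta_t$ on $[|t|,1]$.

(b) $J_t\supset J_p$. If $w_t>0$, then $J_t$ meets $[a,a+w_t/(4\Lambda R)]$ for every $a\in[0,1]$.

(c) $\mathbf k_s(\theta)\in O_u$ whenever $u\not\preceq s$ and $\theta\in J_u$.

Suppose these conditions hold for the nodes enumerated before $t$, which we call *earlier*. Choose $J_t$ satisfying (b), and put
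$$E:=\{\mathbf k_s(\theta)\mid s\text{ is earlier},\ \theta\in J_t\}.$$
Let $W$ be the set of pairs $(\mathbf k,g)$ such that $\mathbf k(\theta)\in O_u$ for all earlier $u\not\preceq p$ and all $\theta\in J_u$. This set is open, and it contains $(\mathbf k_p,g_p)$ by (c).

Let $\theta_0$ be a minimum point of $g_p$ on $[|p|,|t|]$. Applying (ii) twice, we find
$$x_p\le_Ez\le_Ex_t,\qquad\tau(z)=\theta_0,\qquad\tau(x_t)=|t|,$$
with forecasts at $z$ and at $x_t$ which belong to $W$. By Step 2 we can arrange that, in each application, the second component changes by at most $\eta_t/3$ on the remaining interval. Let $(\mathbf k_t,g_t)$ be the forecast at $x_t$.

Then (a) holds. Since this forecast is in $W$, condition (c) holds for $s=t$. For $k\in E$ we have $k(x_t)<k(x_p)$ and
$$k(x_t)\le k(z)\le\Phi(z)\le g_p(\theta_0)+\eta_t/3.$$
Hence $E\subset O_t$, which is (c) for $u=t$. This completes the induction.

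*Step 4: the weights.* Let $p=t^-$. By (a), $|\mu_t-m_p(|t|)|\le\eta_t$, so $w_t\ge\mu_t-\mu_p-4\eta_t$. If $|s|=1$, then $\mu_s=\Phi(x_s)\ge1$, whereas $\mu_\emptyset\le\Phi(\bar x)=0$. Summing along the path to $s$ gives

$$w(\emptyset,s]\ge1/2\qquad(|s|=1).\tag{3}$$

Put $b_s:=\mu_s-\eta_s$. Then $b_s\le g_s(|s|)=\Phi(x_s)$ and $b_t\ge m_p(|t|)-2\eta_t$. Since $2\eta_t\le\eta_p$,

$$b_t-b_p\ge m_p(|t|)-\mu_p\ge w_t.\tag{4}$$

If $w_t>0$, then $m_p(|t|)>\mu_p$, so the minimum of $g_p$ on $[|p|,|t|]$ equals $\mu_p$. In this case every $k\in O_t$ satisfies

$$k(x_t)<\mu_p+\eta_t=m_p(|t|)-2\eta_t-w_t\le b_t-w_t.\tag{5}$$

*Step 5: separation.* Since $\tau(x_s)=|s|$, we have $\big||s|-|s'|\big|\le\Lambda\,\delta(x_s,x_{s'})$. Step 2 gives $w_t\le\Lambda R(|t|-|t^-|)$. Hence $d_w(s,s')\le\Lambda^2R\,\delta(x_s,x_{s'})$ when $s,s'$ are comparable.

Let $s,s'$ be incomparable, and suppose $\omega:=w(s\wedge s',s]>0$. Let $t$ be the first node with $s\wedge s'\prec t\preceq s$ and $w_t>0$. By (b), there is $\theta\in J_t$ with
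$$0\le\theta-|s'|\le\omega/(4\Lambda R).$$
Let $s''$ be $s'$ if $\theta=|s'|$, and $s'$ followed by $\theta$ otherwise. Put $k:=\mathbf k_{s''}(\theta)$. By (i), $k(x_{s''})=\Phi(x_{s''})$.

If $t\preceq u\preceq s$, then $u\not\preceq s''$ and $\theta\in J_u$, so $k\in O_u$ by (c). Using (5) and (4), we obtain

$$k(x_s)\le k(x_t)<b_t-w_t\le b_s-\omega\le\Phi(x_s)-\omega.$$

The function $\Phi-k$ is $2\Lambda$-Lipschitz for $\delta$ and vanishes at $x_{s''}$. Thus $\delta(x_s,x_{s''})\ge\omega/(2\Lambda)$. By (a), $\delta(x_{s'},x_{s''})\le\omega/(4\Lambda)$. Consequently $\omega\le4\Lambda\,\delta(x_s,x_{s'})$. Exchanging $s$ and $s'$ and adding, we get
$$d_w(s,s')\le8\Lambda\,\delta(x_s,x_{s'}).$$

These estimates, (a) and (3) show that $(x_s)$ is a fat tree in $D(\bar x,R)$ with the weights $2w_t$, and that (T2) holds for $\delta$. □

## 3 Locating the Lagrangians in Arbitrary Banach Spaces

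Let $F:X\rightrightarrows Y$ and $G:X\rightrightarrows Z$ have closed graphs, and let $S\subset X$ be closed. We consider the problems

$$\begin{array}{ll}(P_1)&\text{minimize }F(x),\text{ subject to }x\in X,\\ (P_2)&\text{minimize }F(x),\text{ subject to }x\in\Omega:=S\cap G^{-1}(-Q).\end{array}$$

The second includes both constrained problems of [5].

**Definition 3.1** *A point $(\bar x,\bar y)\in\operatorname{Gr}F$ is a local weak minimum point for $(P_1)$ if $y-\bar y\notin-\operatorname{int}K$ for all $(x,y)\in\operatorname{Gr}F$ near $(\bar x,\bar y)$. It is a local Pareto minimum point if the same holds with $K\setminus\{0\}$ in place of $\operatorname{int}K$. For $(P_2)$, one replaces $\operatorname{Gr}F$ by $(\Omega\times Y)\cap\operatorname{Gr}F$.*

We say that *the multiplier rule holds* at $(\bar x,\bar y)$ if, for all $e\in\operatorname{int}K$ and $\varepsilon>0$, there are $(x,y)\in\operatorname{Gr}F\cap B((\bar x,\bar y),\varepsilon)$ and $y^*\in K^*$ satisfying (1).

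**Theorem 3.1** *Let $(\bar x,\bar y)$ be a local weak minimum point for $(P_1)$. If $\operatorname{Gr}F$ is tree-free at $(\bar x,\bar y)$, or if $F(X)$ is tree-free at $\bar y$, then the multiplier rule holds at $(\bar x,\bar y)$.*

*Proof.* Suppose the rule fails for some $e$ and $\varepsilon$. On the complete space $\operatorname{Gr}F$ consider the functions
$$(x,y)\mapsto y^*(y-\bar y),\qquad y^*\in\partial s_e(0).$$
They form an admissible family, because $\partial s_e(0)$ is convex and weak-star compact. Their maximum is $s_e(y-\bar y)$, which has a local minimum at $(\bar x,\bar y)$. By Lemma 2.1 and the failure of (1), all their slopes exceed $\varepsilon$ near this point.

Apply Theorem 2.1 with $\delta((x,y),(x',y')):=\|y-y'\|$. It gives fat trees in $\operatorname{Gr}F$, arbitrarily near $(\bar x,\bar y)$, whose projections on $Y$ are also fat trees. This contradicts either hypothesis. □

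The next theorem shows that fat trees are the exact metric obstruction.

**Theorem 3.2** *For a complete metric space $M$ the following are equivalent.*

*(i) $M$ contains no fat tree.*

*(ii) Let $\mathcal H$ be an admissible family on a closed set $A\subset M$, and let $\bar x$ be a local minimum point on $A$ of $\varphi:=\max_{h\in\mathcal H}h$. Then for every $\varepsilon>0$ there are $h\in\mathcal H$ and $x\in A\cap B(\bar x,\varepsilon)$ such that*
$$h(\bar x)\ge\varphi(\bar x)-\varepsilon,\qquad|\nabla h|(x)\le\varepsilon,$$
*the slope being taken in $A$.*

*(iii) For all $X$, $Y$, $K$ and every closed-graph map $F:X\rightrightarrows Y$ whose graph embeds bi-Lipschitzly into $M$, the multiplier rule holds at every local weak minimum point for $(P_1)$.*

*(iv) Assertion (iii) holds when $Y=C[0,1]$, $K$ is its positive cone, and $F$ is single-valued and Lipschitz on its domain.*

*Proof.* (i)⇒(ii). The family $\{h\in\mathcal H\mid h(\bar x)\ge\varphi(\bar x)-\varepsilon\}$ is admissible. Because of the common Lipschitz constant, its maximum equals $\varphi$ near $\bar x$. Apply Theorem 2.1 to it.

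(ii)⇒(iii). The image of $\operatorname{Gr}F$ in $M$ is complete, hence closed. A bi-Lipschitz map changes slopes by a bounded factor. It remains to apply (ii) to the family used in the proof of Theorem 3.1.

(iii)⇒(iv) is clear.

(iv)⇒(i). Suppose that $(x_s)$ is a fat tree in $M$, and let $A$ be the closure of $\{x_s\mid s\in\mathbb T\}$. Starting with $I_\emptyset=[0,1]$, choose nondegenerate intervals $I_t$ and continuous functions $c_t:[0,1]\to[0,1]$ with $c_t=1$ on $I_t$. Do this so that, for each $s$, the functions $c_t$ with $t^-=s$ have pairwise disjoint supports contained in $I_s$. Put

$$\tau(x_s):=|s|,\qquad f(x_s):=2\sum_{\emptyset\prec t\preceq s}w_tc_t-|s|\,\mathbf 1\in C[0,1].$$

By (T2), both maps are well defined and Lipschitz, so they extend to $A$. Let $\varphi(x)$ be the maximum of the function $f(x)$ on $[0,1]$. Then $\varphi(x_s)=2w(\emptyset,s]-|s|$, the maximum being attained on $I_s$. By (2),

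$$\varphi(x_\emptyset)=0,\qquad\varphi\ge1-2C^2(1-\tau)\ \text{ on }A.\tag{6}$$

Let $\nu$ be a probability measure on $[0,1]$, regarded as a functional on $C[0,1]$. If $0<r\le1-|s|$, the node $s$ has infinitely many children $t$ with $r/2\le|t|-|s|\le r$. They satisfy $w_t\le C^2r$ and $\sum_t\nu(c_t)\le1$. One of them therefore satisfies

$$\nu(f(x_t))-\nu(f(x_s))=2w_t\nu(c_t)-(|t|-|s|)\le-r/3,\qquad d(x_t,x_s)\le Cr.$$

Given $x\in A$ with $\tau(x)<1$, use this for small $r$ and a node $s$ with $d(x_s,x)\le r^2$. Letting $r\to0$, we obtain
$$|\nabla(\nu\circ f)|(x)\ge1/(3C).$$

Put $\gamma:=1/(6C)$. Ekeland's principle, started at $x_\emptyset$, gives $\bar x\in A$ which minimizes $\varphi+\gamma d(\cdot,\bar x)$ and satisfies $\varphi(\bar x)\le0$. By (6), $\tau(\bar x)<1$. Let
$$f_1:=f+\gamma\,d(\cdot,\bar x)\,\mathbf 1.$$
Then $\bar x$ minimizes $x\mapsto\max f_1(x)$. On the neighborhood $\{\tau<1\}$ of $\bar x$, we have $|\nabla(\nu\circ f_1)|\ge\gamma$ for every probability measure $\nu$.

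Embed $A$ isometrically into a Banach space $X$. Set $F(x):=\{f_1(x)\}$ for $x\in A$, and $F(x):=\emptyset$ otherwise. The graph of $F$ is closed and bi-Lipschitz equivalent to $A$, and $(\bar x,f_1(\bar x))$ is a weak minimum point. For $e=\mathbf 1$, the multipliers in (1) are probability measures. However, $0\in D^*_\varepsilon F(x,f_1(x))(\nu)$ implies
$$|\nabla(\nu\circ f_1)|(x)\le\varepsilon(1+\operatorname{Lip}f_1).$$
This is impossible near $\bar x$ when $\varepsilon$ is small, so (iv) fails. □

In (i), fat trees cannot be replaced by bi-Lipschitz copies of $\mathbb T$.

**Example 3.1** Let $\Theta\subset[0,1)$ be compact, nowhere dense and of positive measure. Let $M$ be the completion of a rooted real tree of height $1$ in which a point of height less than $1$ has infinitely many upward branches if its height is in $\Theta$, and just one otherwise.

Let $x_\emptyset$ be the root. Define the points $x_t$ successively by moving upward from $x_{t^-}$ to height $|t|$. At the first height in $\Theta\cap[|t^-|,|t|)$, if there is one, enter a branch not used before. The paths to incomparable nodes $s,s'$ then separate at the first height of $\Theta$ at or above $|s\wedge s'|$, provided both continue beyond it. Hence $(x_s)$ is a fat tree, with $w_t$ proportional to the measure of $\Theta\cap[|t^-|,|t|]$.

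Suppose that $\mathbb T$, with its path metric, embeds bi-Lipschitzly into $M$. The images of the initial segments of $(1/n,2/n,\dots,1)$ form a chain with steps $O(1/n)$. The distance between its ends is bounded below independently of $n$, and the chain passes within $O(1/n)$ of every point of the geodesic joining them. Since $\Theta$ is compact and nowhere dense, this geodesic contains an arc without branch points whose length is also bounded below. For large $n$, some node of height less than $1$ is therefore mapped to a point with a compact neighborhood. This is impossible, because no neighborhood of such a node in $\mathbb T$ is totally bounded.

To treat constraints and Pareto minima, we put Theorem 2.1 in the form of a sum rule.

**Proposition 3.1** *Let $A$ be a closed subset of a Banach space, tree-free at $\bar p\in A$. Let $\psi$ be a convex Lipschitz function on the space which has a local minimum on $A$ at $\bar p$. Then for every $\varepsilon>0$ there are $p\in A\cap B(\bar p,\varepsilon)$ and $p^*\in\partial_\varepsilon\psi(\bar p)$ with $-p^*\in N_\varepsilon(A,p)$.*

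*Proof.* Consider the continuous affine functions $h\le\psi$ with $h(\bar p)\ge\psi(\bar p)-\varepsilon$. Their linear parts lie in $\partial_\varepsilon\psi(\bar p)$ and have norm at most $\operatorname{Lip}\psi$. By the Banach–Alaoglu theorem, their restrictions to $A$ form an admissible family. They include the supporting affine functions of $\psi$ at all points near $\bar p$, so their maximum equals $\psi$ there. Apply Theorem 2.1. □

For $(P_2)$, fix $\bar z\in G(\bar x)\cap-Q$. Write the points of
$$A:=S\times\operatorname{Gr}F\times\operatorname{Gr}G$$
as $p=(x_0,x_1,y,x_2,z)$, and put
$$\bar p:=(\bar x,\bar x,\bar y,\bar x,\bar z),\qquad v(p):=\|x_1-x_0\|+\|x_2-x_0\|+d(z,-Q).$$
We use the following qualification condition: for some $m>0$,

$$d\big((x_1,y),(\Omega\times Y)\cap\operatorname{Gr}F\big)\le m\,v(p)\quad\text{for all }p\in A\text{ near }\bar p.\tag{7}$$

For the problems of [5, Theorems 3.3 and 3.6], it follows from the metric regularity assumptions made there.

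**Theorem 3.3** *Let $(\bar x,\bar y)$ be a local weak minimum point for $(P_2)$. Suppose that (7) holds and that $A$ is tree-free at $\bar p$. Then for all $e\in\operatorname{int}K$ and $\varepsilon>0$ there are $(x_0,x_1,y,x_2,z)\in A\cap B(\bar p,\varepsilon)$, $y^*\in K^*$ and $z^*\in Q^*$ such that $y^*(e)=1$, $-\varepsilon\le z^*(\bar z)\le0$ and*

$$0\in D^*_\varepsilon F(x_1,y)(y^*)+D^*_\varepsilon G(x_2,z)(z^*)+N_\varepsilon(S,x_0).$$

*Moreover, $\|e\|^{-1}\le\|y^*\|\le L_e$ and $\|z^*\|\le mL_e$.*

*Proof.* By (7) and Lemma 2.1, the function $\psi(p):=s_e(y-\bar y)+mL_ev(p)$ has a local minimum on $A$ at $\bar p$. Let $p$ and $p^*=(x_0^*,x_1^*,y^*,x_2^*,z^*)$ be given by Proposition 3.1.

The function $\psi$ differs by a bounded amount from the sublinear function $s_e(y)+mL_ev(p)$, so the latter majorizes $p^*$. Testing this inequality on the vectors $(u,u,0,u,0)$ gives $x_0^*+x_1^*+x_2^*=0$. Testing it in the variables $y$ and $z$ separately gives $y^*\in\partial s_e(0)$, $z^*\in Q^*$ and $\|z^*\|\le mL_e$. The $\varepsilon$-subgradient inequality at $(\bar x,\bar x,\bar y,\bar x,0)$ gives $-z^*(\bar z)\le\varepsilon$.

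Finally, restricting $-p^*\in N_\varepsilon(A,p)$ to each factor, we get
$$-x_0^*\in N_\varepsilon(S,x_0),\qquad-x_1^*\in D^*_\varepsilon F(x_1,y)(y^*),\qquad-x_2^*\in D^*_\varepsilon G(x_2,z)(z^*).$$
Adding these inclusions completes the proof. □

The next consequence should be compared with [20, Theorem 4.1], where both spaces are Asplund. Here $\operatorname{int}K$ may be empty, as it is for the positive cone of $L^1[0,1]$.

**Corollary 3.1** *Let $(\bar x,\bar y)$ be a local Pareto minimum point for $(P_1)$ at which $\operatorname{Gr}F$ is tree-free. Then for every $\varepsilon>0$ there are $(x,y)\in\operatorname{Gr}F\cap B((\bar x,\bar y),\varepsilon)$ and $y^*\in K^*$ such that $\|y^*\|=1$ and $0\in D^*_\varepsilon F(x,y)(y^*)$.*

*Proof.* Let $\eta>0$ be small, take $k\in K$ with $0<\|k\|\le\eta^2$, and put $\psi(x,y):=d(y-\bar y+k,-K)$. By minimality and pointedness, $\psi>0$ on a neighborhood of $(\bar x,\bar y)$ in $\operatorname{Gr}F$ which does not depend on $k$. Ekeland's principle gives $q\in\operatorname{Gr}F$, within $\eta$ of $(\bar x,\bar y)$, which minimizes $\psi+\eta\|\cdot-q\|$ on $\operatorname{Gr}F$.

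Apply Proposition 3.1 at $q$ with the tolerance $\eta':=\eta\min\{1,\psi(q)\}>0$. By the sum rule for convex $\varepsilon$-subdifferentials [19], the functional obtained lies within $\eta$ of some $(0,y^*)\in\partial_{\eta'}\psi(q)$. Then $y^*\in K^*$. Testing the subgradient inequality at the zeros of $\psi$ gives $\|y^*\|\ge1-\eta$. Also $(0,-y^*)\in N_{2\eta}(\operatorname{Gr}F,p)$ for some $p$ within $2\eta$ of $(\bar x,\bar y)$. It remains to normalize $y^*$ and take $\eta$ small enough. □

We now give ways of checking that a space contains no fat tree. Let $T_n$ be the rooted tree of depth $n$ in which every nonterminal node has countably infinitely many children, with edges of length one. A map $j$ from $T_n$ to a metric space has *distortion at most $D$* if, for some $\sigma>0$ and all $s,s'$,
$$\sigma\,d(s,s')\le d(j(s),j(s'))\le D\sigma\,d(s,s').$$

**Proposition 3.2** *If $M$ contains a fat tree with constant $C$, then every $T_n$ embeds into $M$ with distortion at most $4C^2$.*

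*Proof.* Fix $n\ge2$, an integer $q\ge8nC^2$, and $r:=n^{-q}$. Consider the nodes of $\mathbb T$ with at most $1/r$ terms whose successive height increments all lie in $[(1-\frac1{2C^2})r,\,r]$. They form a copy of $T_{1/r}$. By (2), each of its leaves $s$ satisfies $w(\emptyset,s]\ge1/2$.

Color each leaf by the list of the numbers $\lfloor8w_t/r\rfloor/8$ along its path. There are finitely many colors. By the pigeonhole principle, applied from the leaves to the root, there is an infinitely branching subtree of the same depth whose leaves all have one color $(\omega_1,\dots,\omega_{1/r})$. These numbers lie in $[0,C^2]$ and have mean at least $3/8$.

Divide the indices into $n$ consecutive blocks of equal length. If one block has mean less than $1/4$, another has a mean exceeding the overall mean by at least $1/(8n)$. Pass to that block and repeat. Since no mean exceeds $C^2$, this process stops after fewer than $q$ steps. We obtain $n$ consecutive blocks of some length $\ell$, each of mean at least $1/4$.

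Start at a node at the beginning of the first block. Through each of its children, choose one path to the end of that block. Repeat from the endpoints in the following blocks. The selected nodes form a copy of $T_n$ in which each edge has weight at least $\ell r/4$ and height increment at most $\ell r$. The conclusion follows from (T1) and (T2). □

Every theorem excluding uniform embeddings of the trees $T_n$ therefore yields a multiplier rule; see [2, 3, 4] for such theorems. A convenient case is that of spaces satisfying, for some $p\ge1$ and $\gamma>0$, the *fork inequality*

$$\frac{d(a,u)^p+d(a,v)^p}{2^p}+\gamma\,d(u,v)^p\le d(a,b)^p+\frac{d(b,u)^p+d(b,v)^p}{2}\tag{8}$$

for all points $a,b,u,v$. It holds in the following spaces.

- Every superreflexive Banach space satisfies (8) in an equivalent norm [11, 16].
- Hilbert spaces and, more generally, Alexandrov spaces of nonnegative curvature satisfy it with $p=2$ and $\gamma=1/8$. This is the case $\lambda=(\frac12,\frac14,\frac14)$ of Sturm's inequality [18], which states that $\sum_{i,j}\lambda_i\lambda_jd(x_i,x_j)^2\le2\sum_i\lambda_id(b,x_i)^2$ for convex weights $\lambda_i$.
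- The quadratic Wasserstein space over a separable Hilbert space satisfies it with the same constants. Indeed, one glues optimal couplings of $b$ with $a,u,v$ and integrates the Hilbert space inequality.

The proof of the next proposition follows Kloeckner's argument [10]; see also [2].

**Proposition 3.3** *If $M$ satisfies (8) and $P$ is a compact metric space, then $M\times P$ contains no fat tree.*

*Proof.* Give the product the $\ell_p$ metric. Suppose that $T_{2n}$ embeds into it with constants $\sigma,D$, and identify nodes with their images. Let $a$ be a nonterminal node of even depth and $b$ a child of $a$. By compactness, $b$ has two children $u,v$ whose $P$-components are at distance at most $\sigma$.

Without the term containing $\gamma$, inequality (8) holds in every metric space. Hence (8) holds for these four points of $M\times P$ with an error at most $\gamma\sigma^p$. Since $d(u,v)\ge2\sigma$, we get
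$$\min\{d(a,u),d(a,v)\}^p\le(2\sigma)^p(D^p-\gamma/2).$$
Starting from the root, keep the nearer of these two grandchildren for each child $b$. This gives an embedding of $T_n$ with distortion at most $(D^p-\gamma/2)^{1/p}$. By iteration, an embedding of $T_{2^k}$ requires $D^p\ge1+k\gamma/2$. Now apply Proposition 3.2. □

For instance, let $X$ be superreflexive and let $Y,Z$ be arbitrary. Suppose that
$$F(x)\subset f(x)+P,\qquad G(x)\subset g(x)+P'\qquad(x\in X),$$
where $f,g$ are locally Lipschitz and $P,P'$ are compact. The map $(x,y)\mapsto(x,y-f(x))$ embeds $\operatorname{Gr}F$ locally bi-Lipschitzly into $X\times P$. Likewise, $S\times\operatorname{Gr}F\times\operatorname{Gr}G$ embeds locally into $X^3\times P\times P'$. The tree-free hypotheses of Theorems 3.1 and 3.3 and of Corollary 3.1 are therefore satisfied, although $F$ and $G$ need not be lower semicontinuous or convex-valued.

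The last corollary concerns decision spaces with no linear structure.

**Corollary 3.2** *Let $A$ be a closed subset of a complete metric space satisfying (8), such as a complete Alexandrov space of nonnegative curvature or the quadratic Wasserstein space over a separable Hilbert space. Let $T$ be a compact Hausdorff space, and let $f:A\times T\to\mathbb R$ be continuous in $t$ and Lipschitz in $x$, uniformly in $t$. If $\bar x$ is a local minimum point of $\max_tf(\cdot,t)$, then for every $\varepsilon>0$ there are $x\in A\cap B(\bar x,\varepsilon)$ and a Radon probability measure $\nu$ on $T$ such that*

$$\int_Tf(\bar x,t)\,d\nu(t)\ge\max_tf(\bar x,t)-\varepsilon,\qquad\Big|\nabla\int_Tf(\cdot,t)\,d\nu(t)\Big|(x)\le\varepsilon.$$

*Proof.* The functions $\int_Tf(\cdot,t)\,d\nu(t)$ form an admissible family whose maximum is $\max_tf(\cdot,t)$. Apply Proposition 3.3 and Theorem 3.2. □

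The sign of the curvature matters. By Example 3.1 and the proof of Theorem 3.2, the conclusion fails on a closed subset of a complete real tree, which has nonpositive curvature.

Finally, we do not know whether the product of two complete metric spaces without fat trees can contain one. If it cannot, the hypothesis of Theorem 3.3 may always be checked separately for $S$, $\operatorname{Gr}F$ and $\operatorname{Gr}G$.
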